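# On couplings and the cost of exact smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dynamics of a state-space model can only be simulated, the usual asymptotically exact smoothers pay a price (variance times cost) of order $T^2$ for $T$ observations. Transition densities and forward couplings both lower this price. We prove that every such improvement rests on one mechanism, and that the optimal price has no intermediate growth rate. Take any family of strongly mixing dynamics on a continuous state space, equipped with arbitrary subroutines, and let the likelihood be available through pointwise evaluation. Then either exact samplers, particle smoothers and MCMC samplers all pay at least $cT^2$ in the worst case, at every horizon, or the joint smoothing distribution can be sampled *exactly* in expected time $\mathcal O(T)$, and on-line in constant expected time per observation. The second case occurs precisely when the dynamics can be coupled in a weak sense. In particular, a smoother that beats $cT^2$ at a single horizon can be turned into an exact linear-time sampler for all horizons. Any forward coupler with a meeting probability bounded away from zero suffices. We construct one for diffusions with degenerate additive noise, uniformly in the discretisation step.

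## 1. Introduction

### 1.1. Background

Smoothing is the computation of the law of a hidden Markov chain $X_{0:T}$ given noisy observations $Y_{0:T}$. If the chain can be simulated and the likelihood evaluated, one may run a particle filter and follow the ancestral lines of its $N$ particles. The cost is $NT$, and the variance of an estimate concerning $X_0$ is of order $T/N$. The product is of order $T^2$. The same order governs particle MCMC (Andrieu et al., 2010, 2018) and the exact sampler of Lee et al. (2014).

Faster methods need more than a simulator. Backward sampling evaluates the transition density (Godsill et al., 2004; Douc et al., 2011; Olsson and Westerborn, 2017). Other methods estimate that density (Gloaguen et al., 2022) or use diffusion bridges (Yonekura and Beskos, 2022; Stanton and Beskos, 2024). Dau and Chopin (2023) found that much less can be enough. They only ask for a *forward coupler*, a way of running the simulator from two starting points so that the outputs sometimes coincide.

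### 1.2. State of the art

That discovery leaves three questions open.

First, how much does a coupler buy? The smoother of Dau and Chopin (2023) is stable but biased, and its error bound for additive functions carries a factor $(1+\sqrt{T/N})^2$. With tractable densities, unbiased estimates are available at cost $\mathcal O(T\log T)$ (Karjalainen et al., 2023). We know of no published counterpart that uses only a coupler.

Second, what information is *necessary*? Dau and Chopin expect that some knowledge specific to the model is unavoidable. Couplings could be one device among many unrelated ones, and other kinds of information could lead to other optimal rates, such as $T^{3/2}$. A lower bound for one particular oracle cannot exclude this.

Third, for which models can a coupler be shown to work? For diffusions, the behaviour of their coupler as the step size tends to zero is only examined numerically, and its construction inverts the diffusion matrix.

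### 1.3. Structure and contribution

Section 2 defines an inefficiency that applies to exact samplers, particle smoothers and MCMC alike.

Section 3 answers the first question. A forward coupler gives exact draws from the smoothing distribution in linear expected time, off-line and on-line (Theorem 1). A weaker object, which we call a weak coupler, is already enough.

Section 4 answers the second question and contains the main result. From *any* smoother of inefficiency $I$ we extract a weak coupler whose defect is $\mathcal O(\sqrt I/T)$ (Theorem 2). Combining the two directions gives a dichotomy that holds whatever is known about the dynamics (Theorem 3).

Section 5 shows that both cases occur, and addresses the third question for additive noise of any rank. Section 6 discusses limitations. Proofs are in the Supplement.

| Information on the dynamics | Earlier guarantee | This paper |
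|---|---|---|
| Simulator | inefficiency $\mathcal O(T^2)$ | quadratic case |
| Forward coupler | stable, biased approximation | exact, $\mathcal O(T)$ |
| Transition density | unbiased, $\mathcal O(T\log T)$ | exact, $\mathcal O(T)$ |
| Anything else | case by case | one of these two cases |

*Table 1. Smoothing in strongly mixing models.*

### 1.4. Related work

Exact sampling of Feynman-Kac path measures was studied by Andrieu et al. (2012) and, using Bernoulli factories, by Lee et al. (2014). For finite state spaces with known weights, see Whiteley and Lee (2016), Feng et al. (2022) and Anand and Jerrum (2022). We take from the last paper the idea of a recursion that looks further away only with small probability. Jacob et al. (2020) couple whole particle filters to remove bias. Zhu and Lu (2026) and Golowich et al. (2026) prove lower bounds for specific oracles or algorithms in reward-guided sampling.

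The inequality behind Theorem 2 is a martingale form of a decision-tree bound of O'Donnell and Servedio (2007). Passing from one horizon to all horizons is in the spirit of the finite-size criteria of Dobrushin and Shlosman (1985). Proposition 1 couples two rejection samplers, as in Corenflos and Särkkä (2022). Our diffusion coupler uses the stratification method (Davydov et al., 1998) and is related to the look-ahead couplings of Banerjee and Kendall (2016).

Fixed-lag smoothing (Olsson et al., 2008) avoids the quadratic price by accepting a bias that does not vanish with $N$. It is outside our scope.

## 2. General framework

### 2.1. Feynman-Kac formalism

Let $\mathcal X$ be a standard Borel space, $\mathbb M_0$ an initial law and $M_t$ Markov kernels on $\mathcal X$. With $G_t$ the likelihood of the $t$-th observation, also called the potential, the smoothing distribution is
$$\mathbb Q_T(\mathrm dx_{0:T})=\frac1{L_T}\,\mathbb M_0(\mathrm dx_0)G_0(x_0)\prod_{t=1}^TM_t(x_{t-1},\mathrm dx_t)G_t(x_t).$$
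For $s\le t$, taking expectations under the unconditioned dynamics, put
$$H_{s:t}(x)=\mathbb E\Big[\prod_{r=s+1}^tG_r(X_r)\,\Big|\,X_s=x\Big],\qquad P_{s:t}f(x)=\frac{\mathbb E\big[f(X_t)\prod_{r=s+1}^tG_r(X_r)\mid X_s=x\big]}{H_{s:t}(x)}.$$
Thus $P_{s:t}(x,\cdot)$ is the law of $X_t$ given $X_s=x$ under $\mathbb Q_t$.

**Assumption 1.** For a known $g>0$, we have $g\le G_t\le1$. We then say that the potentials have *level* $g$.

**Assumption 2.** For a known $K$, we have $H_{s:t}(x)\le KH_{s:t}(x')$ for all $s\le t$ and all $x,x'$.

Assumption 2 does not require densities. It holds for all potentials, with $K=\bar M_h/\bar M_\ell$, under the strong mixing condition of Dau and Chopin (2023):
$$M_t(x,\mathrm dy)=m_t(x,y)\lambda_t(\mathrm dy),\qquad 0<\bar M_\ell\le m_t\le\bar M_h<\infty.\tag{1}$$

### 2.2. Algorithms and their cost

The dynamics come with subroutines, which include simulators of $\mathbb M_0$ and $M_t(x,\cdot)$. The other subroutines are arbitrary. They may return densities, density estimates, bridges or the source code of the simulator. We only require that they do not depend on the potentials, and that each call uses fresh randomness.

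An algorithm is a measurable randomised program that learns about the potentials by evaluating them at points of its choice. Such an evaluation, a subroutine call, a uniform draw, an elementary real operation and a table look-up each cost one unit. A running algorithm can be suspended and copied, at a cost proportional to its working memory. An algorithm has *bounded cost* if the second moment of its cost is bounded uniformly over its admissible inputs.

A *family* is a set of time-homogeneous dynamics, each with its subroutines. An algorithm for a family is one program that works for all its members.

### 2.3. Inefficiency

We test smoothers on the simplest question that exhibits path degeneracy. Take $\mathbb M_0=(\delta_x+\delta_{x'})/2$ with $x\ne x'$, take $G_0\equiv1$, and ask for
$$p=\mathbb Q_T(X_0=x)=\frac{H_{0:T}(x)}{H_{0:T}(x)+H_{0:T}(x')}.$$

**Definition 1.** An *unbiased smoother* of horizon $T$ and level $g$ is an algorithm of bounded cost that returns a uniformly bounded variable $\hat p$ of mean $p$, for every member of the family, all $x\neq x'$ and all measurable potentials $G_{1:T}$ of level $g$. Both bounds may depend on $T$ in any way.

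Let $v$ be the supremum of $\operatorname{Var}\hat p$, and $n$ the supremum of the mean number of potential evaluations. The *inefficiency* of the smoother is $nv$. We write $I_g(T)$ for its infimum over all unbiased smoothers.

The definition covers the three main classes of methods.

**Example 1 (exact samplers).** Return $\mathbb 1\{X_0=x\}$. The inefficiency is at most $n/4$.

**Example 2 (MCMC).** Consider a $\mathbb Q_T$-invariant kernel of bounded cost, with worst-case mixing time $t_{\rm mix}$ and at most $n_1$ evaluations per iteration on average. Start it from an exact draw, obtained by rejection in at most $g^{-T}$ trials on average. The mean of $\mathbb 1\{X_0=x\}$ over $m$ iterations is unbiased and has variance $\mathcal O(t_{\rm mix}/m)$. Letting $m\to\infty$ gives $I_g(T)=\mathcal O(n_1t_{\rm mix})$.

**Example 3 (particle smoothers).** Let $L_T^N$ be the likelihood estimate of the bootstrap filter, and $p^N$ the estimate of $p$ given by any valid backward kernel of Dau and Chopin (2023) that has bounded cost. Iterating the identities in their Supplement E.1 gives $\mathbb E[L_T^Np^N]=L_Tp$. Suppose that $\mathbb E(p^N-p)^2\le\sigma^2/N$ for all large $N$, uniformly over the inputs.

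Let $\tilde p$ be an independent copy of $p^N$. Let $\hat c$ be an independent bounded unbiased estimate of $1/L_T$ with $\mathbb E(\hat cL_T)^2\le2$. By Lemma 1 and averaging, it is available at a cost that does not depend on $N$. Then
$$\hat p=\tilde p+\hat c\,L_T^N(p^N-\tilde p)$$
is bounded and unbiased. Since $L_T^N/L_T\le g^{-T}$ and $\mathbb P(L_T^N>2L_T)=\mathcal O(N^{-2})$ for fixed $T$, its variance is $\mathcal O(\sigma^2/N)$ for large $N$. Hence $I_g(T)=\mathcal O(\sigma^2T)$.

## 3. From couplings to exact smoothing

In this section the dynamics may depend on time.

### 3.1. Forward and weak couplers

**Definition 2.** A *forward coupler* of order $k$ is an algorithm of bounded cost that, given $(s,x,x')$, returns two segments $X_{s+1:s+k}$ and $X'_{s+1:s+k}$. They follow the unconditioned dynamics started from $x$ and $x'$ respectively, and $\mathbb P(X_{s+k}=X'_{s+k})\ge\varepsilon$ for a known $\varepsilon>0$.

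Dau and Chopin (2023) use $k=1$, together with a pointwise comparison to the maximal coupling that we do not need. Under (1), on a bounded subset of $\mathbb R^d$, it is enough to couple starting points within a fixed distance of each other. Indeed, one independent step brings two chains that close with probability bounded below.

A coupling lets us estimate $Pf(x)-Pf(x')$ without evaluating $f$ whenever the two outputs meet. The next definition keeps only this property.

**Definition 3.** A *weak coupler* of length $L$ and defect $\eta$ is an algorithm of bounded cost with the following property. It receives $(s,x,x')$ and may evaluate $G_{s+1:s+L}$. It may also call a routine $\mathsf{Coin}(y)$, which returns a fresh Bernoulli variable of mean $f(y)$ for an unknown measurable $f:\mathcal X\to[0,1]$. For every $f$, it returns $D\in[-2,2]$ with
$$\mathbb ED=P_{s:s+L}f(x)-P_{s:s+L}f(x'),$$
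and calls $\mathsf{Coin}$ at most $\eta$ times on average.

**Proposition 1.** *Under Assumptions 1 and 2, a forward coupler yields weak couplers of arbitrarily small defect.*

### 3.2. The exact sampler

Write $h_s=H_{s:T}$ and $R_s(x,x')=h_s(x)/h_s(x')$. Under $\mathbb Q_T$, the chain moves from $X_{s-1}$ with law proportional to $M_s(X_{s-1},\mathrm dy)G_s(y)h_s(y)$. We can simulate this move by rejection once we have a bounded unbiased estimate of $R_s$.

Let $t=s+L\le T$ and $f=h_t/(2KP_{s:t}h_t(x'))$. Since $h_s=H_{s:t}\,P_{s:t}h_t$,
$$R_s(x,x')=\frac{H_{s:t}(x)}{H_{s:t}(x')}\Big(1+2K\big[P_{s:t}f(x)-P_{s:t}f(x')\big]\Big),\qquad f(y)=\frac1{2K\,\mathbb E[R_t(Y,y)]},\tag{2}$$
where $Y\sim P_{s:t}(x',\cdot)$. The data after time $t$ enter only through $f$, which a weak coupler rarely consults. The recursion therefore dies out quickly.

The algorithms below use *Bernoulli factories* (Lemma 1). These turn bounded unbiased estimates of a number into an unbiased estimate of an analytic function of it.

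> **Algorithm 1: $\mathsf{Ratio}(s,x,x')$**
> 1. Set $t=\min(s+L,T)$. Compute $\hat\rho\in\{0,2K\}$ with mean $H_{s:t}(x)/H_{s:t}(x')$, as in Supplement A.1.
> 2. If $s+L>T$, return $\hat\rho$.
> 3. Run the weak coupler on $(s,x,x')$ to get $D$. To answer $\mathsf{Coin}(y)$, feed independent copies of $\mathsf{Ratio}(t,Y,y)$, each with a fresh $Y\sim P_{s:t}(x',\cdot)$, to the factory for $z\mapsto1/(2Kz)$.
> 4. Return $\hat\rho\,(1+2KD)$.

> **Algorithm 2: exact smoother**
> For each stage $s=0,\dots,T$, with $M_0(X_{-1},\cdot)$ meaning $\mathbb M_0$:
> 1. Draw a reference point $y_0\sim M_s(X_{s-1},\cdot)$.
> 2. Draw $y\sim M_s(X_{s-1},\cdot)$. Accept it with probability $G_s(y)R_s(y,y_0)/(2K)$, using $\mathsf{Ratio}(s,y,y_0)$ and the factory for $z\mapsto z/(2K)$.
> 3. Repeat step 2 until acceptance, and set $X_s=y$.

### 3.3. Validity and stability

**Theorem 1.** *There is $\eta_K>0$, depending only on $K$, with the following property. Suppose that Assumptions 1 and 2 hold and that a weak coupler of defect $\eta_K$ is available, as is the case when there is a forward coupler. Then, for a constant $C$ independent of the horizon:*

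*(a) Algorithm 2 returns an exact draw from $\mathbb Q_T$. The cost of each stage has second moment at most $C$.*

*(b) An on-line version maintains an exact draw from $\mathbb Q_t$ for every $t$, at expected cost at most $C$ per observation.*

*(c) Let $\varphi_t=\psi_0(x_0)+\sum_{s=1}^t\psi_s(x_{s-1},x_s)$. For every $N\ge1$, averaging $\varphi_t$ over $N$ independent runs gives an unbiased estimate of $\mathbb Q_t\varphi_t$ with variance at most $CN^{-1}\sum_{s\le t}\|\psi_s\|_\infty^2$.*

Part (c) is the additive stability bound of Dau and Chopin (2023) without the factor $(1+\sqrt{T/N})^2$, though for a different algorithm.

## 4. From smoothing to couplings

### 4.1. Intuition and formulation

Take an arbitrary unbiased smoother. Each time it evaluates a potential at a new point $y_j$, multiply the answer by a random factor determined by a fair sign $\xi_j$. On a continuous space this noise does not change the target. Let $w_j$ be the effect of $\xi_j$ on the expected output. We can estimate it by restarting the smoother from that moment.

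The numbers $w_j$ obey two constraints. The effects are orthogonal, so $\sum_j\mathbb Ew_j^2\le v$ and hence $\mathbb E\sum_j|w_j|\le\sqrt{nv}$. Moreover, the smoother must respond correctly to a systematic change of any one potential $G_t$. So, for *each* $t$, the sum of $w_j\delta_{y_j}$ over the evaluations at time $t$ is, up to a constant, unbiased for the difference between the laws of $X_t$ given $X_0=x$ and given $X_0=x'$.

These $T$ estimates share a total mass of $\sqrt{nv}$. If $nv\ll T^2$, a typical one is small. The smoother has then cancelled most of one law against the other, which is what a coupling does.

### 4.2. Every efficient smoother contains a coupler

We write $|\nu|$ for the total mass of the absolute value of a signed measure $\nu$.

**Theorem 2.** *Consider a family whose kernels $M(x,\cdot)$ have no atoms, and an unbiased smoother of horizon $T$, level $g/3$ and inefficiency $I$. Let $\alpha>\sqrt I/T$. For all potentials satisfying Assumptions 1 and 2, the smoother and the simulator yield:*

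*(a) at bounded expected cost, a random signed measure $\hat\nu$ with finite support such that*
$$\mathbb E\hat\nu=P_{0:T}(x,\cdot)-P_{0:T}(x',\cdot),\qquad\mathbb E|\hat\nu|\le8K\alpha;$$

*(b) if $\alpha\le1/4$, a weak coupler of length $T$ and defect $c_K\alpha$, where $c_K$ depends only on $K$.*

For comparison, an ordinary coupling $(Y,Y')$ gives $\hat\nu=\delta_Y-\delta_{Y'}$ and $\mathbb E|\hat\nu|=2\,\mathbb P(Y\ne Y')$.

### 4.3. The dichotomy

**Theorem 3.** *Consider a family whose kernels have no atoms and satisfy (1) with $\bar M_h/\bar M_\ell\le K$. Its subroutines are arbitrary. There is $c>0$, depending only on $K$, such that the following are equivalent.*

1. *For every $g$, there is at least one $T$ with $I_g(T)<cT^2$.*
2. *For every $g$, there are weak couplers of arbitrarily small defect.*
3. *For every $g$, there is an exact smoother with properties (a)–(c) of Theorem 1.*
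4. *For every $g$, $\sup_TI_g(T)<\infty$.*

*If they fail, there is $g_0>0$ such that, for each $g\le g_0$ and some $C_g<\infty$,*
$$cT^2\le I_g(T)\le C_gT^2\qquad\text{for all }T\ge1.$$

Thus no family has optimal inefficiency $T^{3/2}$ or $T^2/\log T$. A particle smoother with $\sigma^2=o(T)$, or an MCMC sampler that mixes within $o(T^2)$ likelihood evaluations, implies an exact linear-time sampler.

## 5. Examples of the two cases

### 5.1. Degenerate diffusions

On the torus $\mathbb R^d/\mathbb Z^d$, consider $\mathrm dX=b(X)\,\mathrm dt+\Sigma\,\mathrm dW$, observed at integer times. The matrix $\Sigma$ is constant and may have any rank. The drift is smooth, $b$ and its derivative can be evaluated, and bounds on its first two derivatives are known. Let $M^\delta$ be the kernel of the Euler scheme over one unit of time, with step $\delta\in\{2^{-j}:j\ge1\}$.

**Proposition 2.** *Suppose that the parabolic Hörmander condition holds and that the time-one density of the diffusion is positive. For each $g$ there are $\delta_0,\varepsilon>0$ and $K<\infty$ such that, for all $\delta\le\delta_0$:*

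- *$M^\delta$ satisfies Assumption 2 for all potentials of level $g$;*
- *$M^\delta$ has a forward coupler of order one, with meeting probability at least $\varepsilon$ and cost $\mathcal O(1/\delta)$ in $L^2$.*

*Hence the smoothing distribution of the discretised model can be sampled exactly at expected cost $\mathcal O(T/\delta)$.*

This is the order of the cost of simulating one unconditioned path.

### 5.2. A simulator and nothing else

**Proposition 3.** *For the family of all kernels on $[0,1]$ with densities in $[1/2,3/2]$, with the simulator as only subroutine, $I_{1/3}(T)\ge T^2/16$.*

## 6. Conclusion

### 6.1. Practical recommendations

For a new class of models, it is reasonable to look for a coupling first. Any uniform meeting probability gives the optimal order in $T$. Conversely, a change of resampling scheme or MCMC kernel cannot improve on the quadratic order without producing a weak coupler.

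Algorithm 2 is not proposed as a competitor to particle smoothers. Our bound on its constant grows exponentially with the length of the weak coupler, and we have run no numerical experiments.

### 6.2. Further directions

The necessity statement concerns weak couplers. We do not claim that an actual meeting point can always be recovered. The lower bound is a worst case over measurable potentials known through their values, so it does not constrain methods that rely on a smooth or conjugate likelihood. It would also be useful to allow unbounded potentials, to treat multiplicative noise, and to find an exact sampler with practical constants.

## Supplement A. Proofs

### A.1. Factories and composition

**Lemma 1.** *Let $\phi$ be real analytic near a compact interval $J\subset[-B,B]$, with $\phi(J)\subset(a,b)$. There is an algorithm that reads i.i.d. $[-B,B]$-valued variables of unknown mean $z\in J$ and returns an $\{a,b\}$-valued variable of mean $\phi(z)$. The number of variables read has second moment bounded in terms of $(\phi,J,B,a,b)$ alone.*

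*Proof.* Nacu and Peres (2005, Theorem 2) prove the following. If a function with values in $(0,1)$ is real analytic on a closed subinterval of $(0,1)$, then its value at $u$ can be realised as the success probability of an algorithm that tosses a $u$-coin, and the number of tosses has an exponential tail for each $u$ in the interval.

The tail is uniform in $u$. Indeed, replacing $u$ by $u'$ multiplies the probability of needing more than $j$ tosses by at most $\max\{u'/u,(1-u')/(1-u)\}^j$, and the interval is compact.

Now turn each input $V$ into a coin of probability $1/2+V/(4B)$, and apply the theorem to $(\phi-a)/(b-a)$ after the corresponding change of variable. ∎

**Lemma 2.** *An algorithm makes a random number $m$ of calls to a routine. Given the past, each call incurs a non-negative charge of mean at most $a$ and second moment at most $b^2$. Then the total charge $S$ satisfies*
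$$\mathbb ES\le a\,\mathbb Em,\qquad\|S\|_2\le b\sqrt{\mathbb Em}+a\|m\|_2.$$

*Proof.* The event $\{m\ge i\}$ is determined before the $i$-th call. Write each charge as its conditional mean plus a martingale difference. The means add up to at most $am$. The martingale has second moment at most $b^2\sum_i\mathbb P(m\ge i)$. ∎

In particular, bounded cost is preserved by composition. We use two consequences for blocks of bounded length $t-s\le L$.

First, $P_{s:t}(x,\cdot)$ can be sampled at bounded cost. Simulate a path and accept it with probability $\prod_rG_r(X_r)\ge g^L$.

Second, that same product is a bounded unbiased estimate of $H_{s:t}(x)\in[g^L,1]$. Lemma 1 gives a bounded unbiased estimate of $1/H_{s:t}(x')$. Multiply the two, and apply Lemma 1 to the identity on $[1/K,K]$. This produces the variable $\hat\rho\in\{0,2K\}$ of Algorithm 1. Its cost depends on $L$, but its range does not.

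### A.2. Proof of Proposition 1 (forward couplers)

Take $L=jk$ and $t=s+L$. Under $\mathbb Q_t$, the states at times $r=s,s+k,\dots,t$ form a Markov chain. Its transition from time $r$ is obtained by weighting an unconditioned segment $z$ by
$$u(z)=H_{r+k:t}(z_{r+k})\prod_{i=r+1}^{r+k}G_i(z_i).$$

We couple two such transitions through independent rounds. In a round, draw two segments from the forward coupler. Extend both to time $t$, using the same extension if they have met. Accept each segment if a common uniform variable lies below the product of the potentials along its extended path. Each side keeps the first segment that it accepts. Each side is then a rejection sampler with acceptance probability $u(z)\ge g^L$. It therefore has the correct law and bounded cost.

Let $\underline H=\inf H_{r+k:t}>0$. In one round, the segments meet and are both accepted with probability at least $\varepsilon g^k\underline H$. By Assumption 2, at least one is accepted with probability at most $2K\underline H$. Considering the first round with an acceptance, the transitions meet with probability at least $\varepsilon g^k/(2K)$.

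Repeat this $j$ times, keeping the chains together once they have met. If the endpoints $Y,Y'$ coincide, return $0$. Otherwise return $\mathsf{Coin}(Y)-\mathsf{Coin}(Y')$. The defect is at most $2(1-\varepsilon g^k/(2K))^j$, which tends to zero. ∎

### A.3. Proof of Theorem 1 (exact smoothing)

The output of $\mathsf{Ratio}$ is bounded by $B_K=2K(1+4K)$. Let $\kappa$ bound the mean number of inputs read by the factory for $z\mapsto1/(2Kz)$, with $J=[1/K,K]$, $B=B_K$ and $(a,b)=(0,1)$. It depends only on $K$. Put
$$\eta_K=\min\{1/(2\kappa),\,1/(8K)\}.$$

**Part (a).** We argue by backward induction on $s$. If $s+L>T$, then $\mathsf{Ratio}$ is unbiased for $R_s$ by construction. Otherwise, the induction hypothesis and the second identity in (2) show that step 3 supplies fresh coins of mean $f(y)\le1/2$. The variables $D$ and $\hat\rho$ are independent, so the first identity in (2) gives unbiasedness.

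Let $m$ be the number of recursive calls made directly by one call. By Lemma 2, $\mathbb Em\le\kappa\eta_K\le1/2$. Also by Lemma 2, both $m$ and the cost spent outside recursive calls have $L^2$ norm at most a constant $C_0$ independent of $s$ and $T$.

Suppose that calls at time $s+L$ have total cost of mean at most $a$ and $L^2$ norm at most $b$. The corresponding bounds at time $s$ are
$$C_0+a/2\qquad\text{and}\qquad C_0+b/\sqrt2+aC_0.$$
The induction therefore closes with $a=2C_0$ and $b=C_0(1+a)/(1-2^{-1/2})$.

In Algorithm 2, the acceptance probability is proportional to $G_s(y)h_s(y)$ and is at least $g/(2K^2)$. So each stage draws from the correct transition, at bounded cost.

**Part (b).** Keep a master run of Algorithm 2 with $T=\infty$. At time $t$, advance it until it is about to execute a call $\mathsf{Ratio}(s,\cdot,\cdot)$ with $s+L>t$, and suspend it there. So far, it has performed the same operations as a run with horizon $t$. Copy its current stage and complete the copy with horizon $t$. Together with the coordinates already fixed by the master, this gives an exact draw from $\mathbb Q_t$.

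View the master followed by this copy as one run with horizon $t$, whose stages have costs $S_0,\dots,S_t$. Let $E_s$ be the event that stage $s$ makes a call at a time at least $t-L$. At time $t-1$, the master was suspended in the first stage for which $E_s$ occurs. The work at time $t$, including the copy, is thus at most a constant times
$$\sum_{s\le t}\mathbb 1_{E_s}\sum_{r=s}^tS_r.$$
Stage $s$ makes $\mathcal O(2^{-j})$ calls at time $s+jL$ on average. Hence $\mathbb P(E_s)=\mathcal O(2^{-(t-s)/L})$. By the Cauchy-Schwarz inequality, the expected work is at most a constant times $\sum_{i\ge0}(i+1)2^{-i/(2L)}<\infty$.

**Part (c).** Run the weak coupler with a function $f$ and with the zero function, using the same random numbers. The runs agree unless $\mathsf{Coin}$ is called. So $\mu=P_{s:s+L}(x,\cdot)$ and $\mu'=P_{s:s+L}(x',\cdot)$ are within $4\eta_K$ in total variation.

The $L$-step transitions of $\mathbb Q_T$ are these laws weighted by $h=h_{s+L}$. For $0\le\phi\le1$ and $\bar\phi=\mu'(h\phi)/\mu'h$, the function $h(\phi-\bar\phi)$ has oscillation at most $\sup h$. Therefore
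$$\Big|\frac{\mu(h\phi)}{\mu h}-\bar\phi\Big|=\frac{|(\mu-\mu')(h(\phi-\bar\phi))|}{\mu h}\le4K\eta_K\le\frac12.$$
It follows that, under $\mathbb Q_T$, $|\operatorname{Cov}(\psi_r,\psi_s)|\le C\|\psi_r\|_\infty\|\psi_s\|_\infty2^{-|r-s|/L}$. Summing over $r$ and $s$ gives the claim. ∎

### A.4. Proof of Theorem 2 (extraction of a coupler)

Let $|\hat p|\le B$, and let $C_1$ bound the second moment of the cost of the smoother. Fix potentials $G_{1:T}$ of level $g$. Put
$$\mu=P_{0:T}(x,\cdot),\qquad\mu'=P_{0:T}(x',\cdot),\qquad\bar\mu=p\mu+(1-p)\mu'.$$

**Step 1: noisy potentials.** Let $\theta_t:\mathcal X\to[-1,1]$ be measurable. In a *$\theta$-run* of the smoother, each new request $(t,y)$ is answered by $G_t(y)(2+\xi)/3$, where $\xi\in\{-1,1\}$ is a fresh sign of mean $\theta_t(y)$. A repeated request receives its earlier answer. Let $p^\theta$ be the value of $p$ for the potentials $G_t(2+\theta_t)/3$.

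**Lemma 3.** *The output of a $\theta$-run has mean $p^\theta$ and variance at most $v$. The run makes at most $n$ requests on average, and the cost of the smoother has second moment at most $C_1$.*

*Proof.* Take a refining sequence of finite measurable partitions $\mathcal P_\ell$ that separates points. For each $t$ and each cell $A\in\mathcal P_\ell$, draw an independent uniform $U_{t,A}$ on $[-1,1]$. For $y\in A$, set $\xi^\ell_t(y)=1$ if $U_{t,A}\le\theta_t(y)$, and $-1$ otherwise. Given the uniforms, the functions $G^\ell_t=G_t(2+\xi_t^\ell)/3$ are measurable potentials of level $g/3$. The guarantees of the smoother apply to them. Write $p^\ell$ for the target and $\hat p^\ell$ for the output.

The value of $H_{0:T}(x)$ for $G^\ell$ has as its mean the value for $G(2+\theta)/3$. Its variance is at most the probability that two independent unconditioned paths from $x$ share a cell at some time in $\{1,\dots,T\}$. This tends to zero because the kernels have no atoms. The same holds for $x'$, so $p^\ell\to p^\theta$ in probability.

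Reveal the uniforms only when they are needed. The run on $G^\ell$ can then be made to agree with the $\theta$-run until two distinct requests with the same time index fall in one cell. For fixed $j$, the probability that this happens within the first $j$ operations of the $\theta$-run tends to zero.

The bounds $n$ and $C_1$ therefore hold for the $\theta$-run truncated after $j$ operations, and then for the whole run by monotone convergence. In particular it terminates, and the two runs coincide with probability tending to one. Finally, pass to the limit in $\mathbb E(\hat p^\ell-p^\ell)=0$ and $\mathbb E(\hat p^\ell-p^\ell)^2\le v$, using boundedness. ∎

**Step 2: the effects are small.** Call the run with $\theta=0$ the *fair run*. Let $(t_j,y_j)$, $j\le\mathsf N$, be its distinct requests and $\xi_j$ their signs. Let $\mathcal H_j$ be its history just before $\xi_j$ is drawn. Put $w_j=\mathbb E[\xi_j\hat p\mid\mathcal H_j]$ for $j\le\mathsf N$, and $w_j=0$ otherwise.

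The variables $w_j\xi_j$ are orthogonal, and $\mathbb E[(\hat p-p)w_j\xi_j]=\mathbb Ew_j^2$. Bessel's inequality gives $\sum_j\mathbb Ew_j^2\le v$. By the Cauchy-Schwarz inequality,
$$\mathbb E\sum_j|w_j|\le\sqrt{nv}=\sqrt I.$$
Let $\hat w_j$ be the average of $\xi_j\hat p$ over $r$ independent fair continuations from $\mathcal H_j$. It is conditionally unbiased, is bounded by $B$, and has conditional standard deviation at most $B/\sqrt r$. Fix $\alpha'\in(\sqrt I/T,\alpha)$, and choose $r$ so large that
$$\mathbb E\sum_j|\hat w_j|\le\sqrt I+nB/\sqrt r\le\alpha'T.\tag{3}$$

**Step 3: the effects determine $\mu-\mu'$.** Let $f:\mathcal X\to[0,1]$ be measurable, $f_t=P_{t:T}f$ and $\epsilon\in(0,1)$. Draw $\tau$ uniformly from $\{1,\dots,T\}$. *Mark* each new request at time $\tau$ independently with probability $\epsilon$, before its sign is drawn.

In the *tilted run*, the sign of a marked request at $y$ has mean $f_\tau(y)/2$, and all other signs are fair. Given $\tau$, this is a $\theta$-run with $\theta_\tau=\epsilon f_\tau/2$ and $\theta_t=0$ otherwise. Relative to the fair run, the potential at time $\tau$ is multiplied by $1+\epsilon f_\tau/4$. By the Markov property of $\mathbb Q_T$, this multiplies $H_{0:T}(x)$ by $1+\epsilon\mu f/4$, and $H_{0:T}(x')$ by $1+\epsilon\mu'f/4$. Thus, for every value of $\tau$,
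$$p^\theta-p=\frac\epsilon4\cdot\frac{p(1-p)(\mu f-\mu'f)}{1+\epsilon\bar\mu f/4}.\tag{4}$$

Now consider a fair run, with output $\hat p$, in which marks are drawn but ignored. Let $J$ be its first marked request. If there is a second one, copy the run just before that second sign is drawn, and finish the copy under the tilted rule, obtaining $\tilde p$. We claim that
$$p^\theta-p=\tfrac12\mathbb E\big[w_Jf_\tau(y_J)\big]+\mathbb E\Big[\big(1+\tfrac12\xi_Jf_\tau(y_J)\big)(\tilde p-\hat p)\Big],\tag{5}$$
where each integrand is zero if the mark that it needs is absent.

To see this, introduce the run that is tilted at its first mark only. Its density with respect to the fair run is $1+\xi_Jf_\tau(y_J)/2$. The first term of (5) is its mean output minus that of the fair run. The second term is the mean output of the tilted run minus its own. Lemma 3 then gives (5).

In the fair run, a second mark has probability at most $C_1\epsilon^2$. Given the run, the probability that $J=j\le\mathsf N$ is at most $\epsilon/T$, and is equivalent to $\epsilon/T$ as $\epsilon\to0$. Divide (4) and (5) by $\epsilon$ and use dominated convergence:
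$$\mu f-\mu'f=\frac2{p(1-p)T}\,\mathbb E\sum_jw_j\,P_{t_j:T}f(y_j).\tag{6}$$

**Step 4: part (a).** With $\rho=H_{0:T}(x)/H_{0:T}(x')$, we have $1/(p(1-p))=2+\rho+1/\rho\le4K$. Supplement A.1 gives an independent unbiased estimate $\hat\chi\in[0,6K]$ of this number. Draw $Z_j\sim P_{t_j:T}(y_j,\cdot)$ and set
$$\hat\nu=\frac{2\hat\chi}T\sum_j\hat w_j\delta_{Z_j}.\tag{7}$$
The two required properties follow from (6) and (3). Each continuation has the same conditional law as the remainder of the fair run. Their total expected cost is therefore $\mathcal O(rC_1)$.

**Step 5: a bounded estimate.** The measure (7) has an unbounded number of atoms, whereas a weak coupler must have a bounded output. For part (b) we therefore keep $\epsilon>0$ and estimate (5).

A coin of mean $f_\tau(y)$ takes one draw from $P_{\tau:T}(y,\cdot)$ and one call to $\mathsf{Coin}$. Define $\Delta=\Delta_1+\Delta_2$ as follows, with both terms zero unless stated otherwise.

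- If there is a mark, then with probability $|\hat w_J|/B$ draw a coin $\beta$ of mean $f_\tau(y_J)$, and set $\Delta_1=B\operatorname{sign}(\hat w_J)\beta/2$.
- If there is a second mark, draw another such coin $\beta'$, compute $\tilde p$, and set $\Delta_2=(1+\xi_J\beta'/2)(\tilde p-\hat p)$.

By (5), $\mathbb E\Delta=p^\theta-p$. Also $|\Delta|\le4B$, and $\Delta=0$ unless $\mathsf{Coin}$ is called. By (3), $\Delta_1$ makes at most $\epsilon\alpha'/B$ calls on average.

For $\Delta_2$, consider the run that is fair at its first mark and tilted afterwards, and let $m$ be its number of marks. The number of calls is $m\mathbb 1\{m\ge2\}\le m(m-1)$. This run has density at most $2$ with respect to the tilted run, so it has bounded cost. In the tilted run, condition on everything except the marks. The marks are then independent, with probabilities
$$\frac{\epsilon\,(1+\xi f_\tau(y)/2)}{1+\epsilon\,\xi f_\tau(y)/2}\le\frac{3\epsilon}2.$$
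So $\Delta_2$ makes at most $2(3\epsilon/2)^2C_1\le5C_1\epsilon^2$ calls on average.

Choose $\epsilon\le\alpha$ with $5BC_1\epsilon\le\alpha-\alpha'$. Then $\Delta$ has bounded cost and makes at most $\epsilon\alpha/B$ calls on average. Consequently its positive and negative parts satisfy
$$a_\pm:=\mathbb E\Delta^\pm/\epsilon\le4\alpha\le1.$$

**Step 6: amplification.** We use Poisson thinning, as in Huber (2017). Draw a Poisson number of copies of $\Delta$, with mean $4B/\epsilon$. Declare each a success with probability $\Delta^+/(4B)$. The indicator that there is no success has mean $e^{-a_+}\in[1/e,1]$. It takes at most $4\alpha$ calls to $\mathsf{Coin}$ on average.

Lemma 1 for $-\log$ turns such indicators into an estimate of $a_+$ with values in $\{-1,2\}$. The mean number of indicators used is bounded by an absolute constant. Do the same for $a_-$. By (4),
$$\mu f-\mu'f=(a_+-a_-)\cdot\frac4{p(1-p)}\cdot\Big(1+\frac\epsilon4\bar\mu f\Big).$$
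Estimate the second factor by $4\hat\chi$. Estimate the third by $1$ with probability $1-\epsilon/4$, and otherwise by $1+\mathsf{Coin}(Z)$, where $Z\sim\bar\mu$ is obtained by rejection.

The product of the three independent estimates is unbiased, is bounded by $144K$, and makes $\mathcal O(\alpha)$ calls on average, with an absolute constant. A last use of Lemma 1, for the identity on $[-1,1]$, brings the output into $\{-2,2\}$. It multiplies the mean number of calls by a constant that depends only on $K$. The cost is bounded by Lemma 2.

The dynamics are homogeneous, so the same construction applied to $G_{s+1:s+T}$ handles any starting time $s$. If $x=x'$, return $0$. ∎

### A.5. Proof of Theorem 3 (dichotomy)

Put $\alpha=\min\{1/4,\eta_K/c_K\}$ and $c=\alpha^2$.

If statement 1 holds, apply it at level $g/3$. Theorem 2(b) gives a weak coupler of defect $\eta_K$ at level $g$, and Theorem 1 gives statement 3.

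Statement 3 implies statement 4, because stage $0$ draws $X_0$ exactly at a cost bounded independently of $T$.

Statement 4 clearly implies statement 1. It also implies statement 2, by Theorem 2(b) with $T$ large. Statement 2 implies statement 3 by Theorem 1.

If statement 1 fails, then $I_{g_0}(T)\ge cT^2$ for some $g_0$ and all $T$. Lowering $g$ can only increase $I_g(T)$.

For the upper bound, use genealogy tracking. The variable $L_T^N(p^N-p)/L_T$ is a sum of $T+1$ martingale increments (Del Moral, 2004, Chapter 7). Increment $t$ is $L^N_{t-1}/L_{t-1}$ times a centred average of $N$ conditionally independent terms, each bounded by $K/g$. For fixed $T$ and uniformly over the inputs, $\mathbb E(L_t^N/L_t)^2\to1$ and $\mathbb P(L_T^N<L_T/2)=\mathcal O(N^{-2})$. So Example 3 applies with $\sigma^2=\mathcal O(TK^2/g^2)$. ∎

### A.6. Proof of Proposition 2 (degenerate diffusions)

Let $\Psi_\delta(x,w)\in\mathbb R^d$ be the endpoint of the Euler scheme driven by the path $w$, and let $\Psi_0$ be the exact solution. Let $\pi(x,y)$ be the time-one density on the torus. Hörmander's condition implies that $\pi$ is continuous and that the Malliavin matrix is almost surely invertible (Nualart, 2006, Section 2.3). The latter means that the derivative of $\Psi_0(x,\cdot)$ at $W$ maps the Cameron-Martin space onto $\mathbb R^d$.

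**Decomposition into tractable densities.** Let $\mathcal E_j$ be the space of paths that start at zero and are piecewise linear on the grid of step $2^{-j}$, with the Cameron-Martin norm. Draw a uniform orthonormal frame $e_{1:d}$ in $\mathcal E_j$. Write $W=\omega+\sum_iA_ie_i$, where $A$ is standard Gaussian and independent of $(e,\omega)$. Put
$$F(a)=\Psi_\delta\Big(x,\omega+\sum_ia_ie_i\Big).$$
Since the noise is additive, Grönwall's lemma bounds $DF$ and $D^2F$ by a known constant $\Lambda$, for all $\delta\ge0$.

Tile $\mathbb R^d$ with cubes of diameter $r<1/(2\Lambda)$. Let $\square$ be the cube containing $A$, and $a_0$ its centre. Call the component $(e,\omega,\square)$ *regular* if $|a_0|<1/r$ and the smallest singular value of $DF(a_0)$ exceeds $\Lambda r$.

On a regular component, $\|\mathrm{Id}-DF(a_0)^{-1}DF\|\le1/2$ on $\square$. So $F$ is injective there, even modulo $\mathbb Z^d$. With $\phi$ the standard Gaussian density, the endpoint has conditional density
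$$q(F(a))=\frac{\phi(a)}{|\det DF(a)|\int_\square\phi},\qquad a\in\square.$$
On its support, $q$ lies between two positive constants that do not depend on $\delta$. Call the upper one $\bar q$.

**Most components are regular.** Fix $\gamma>0$ and first take $\delta=0$. The probability that the derivative has rank $d$ on $\mathcal E_j$ is lower semicontinuous in $x$ and increases to one with $j$. By compactness, some $j$ makes it exceed $1-\gamma$ for all $x$. On that event, $DF(A)$ is almost surely invertible.

The component is regular if $|A|<1/r-r$ and the singular values of $DF(A)$ exceed $2\Lambda r$. The same compactness argument, as $r$ decreases, gives an $r$ for which regularity has probability at least $1-\gamma$ for all $x$.

Now let $x_i\to x$ and $\delta_i\to0$. The maps $F_i$ converge to $F$ pointwise, and hence locally in $C^1$, by the bound $\Lambda$. A component that is regular in the limit is thus eventually regular. On the interior of $F(\square)$ we have $q_i\to q$, and Scheffé's lemma gives convergence in $L^1$. Put $\tilde m_\delta(x,y)=\mathbb E[q(y)\mathbb 1_{\rm regular}]$. By compactness and continuity of $\pi$, there is $\delta_0\le2^{-j}$ such that
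$$\int\tilde m_\delta(x,y)\wedge\pi(x,y)\,\mathrm dy\ge1-2\gamma\qquad\text{for all }x\text{ and }\delta\le\delta_0.\tag{8}$$

**Assumption 2.** Put $K=2\max\pi/\min\pi$ and take $\gamma\le\min\{g/(6K),\min\pi/8\}$. By (8), $M^\delta(x,\cdot)$ and $\pi(x,\cdot)$ are within $2\gamma$ in total variation. Suppose that $H_{s+1:t}$ satisfies Assumption 2, and let $u=G_{s+1}H_{s+1:t}$. Then
$$|M^\delta u-\pi u|\le2\gamma\sup u\le\pi u/3.$$
So the values of $H_{s:t}=M^\delta u$ differ by a factor of at most $2\max\pi/\min\pi=K$. Backward induction concludes.

**The coupler.** Draw independent components for $x$ and $x'$. If either is irregular, return the two endpoints. Otherwise, apply to their densities $q,q'$ the replacement device of Dau and Chopin (2023, Supplement D.2), as follows.

Draw $Y,Y''\sim q$ and $Y'\sim q'$ independently. Flag each with probability equal to $q\wedge q'$ divided by its own density. If $Y''$ is flagged, substitute it for each flagged point among $Y$ and $Y'$. All flagged points have the same conditional law, so the marginals are preserved. The outputs meet with probability at least $(\int q\wedge q')^3$.

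Since $q\wedge q'\ge qq'/\bar q$ and the torus has volume one, (8) gives
$$\mathbb E\Big[\mathbb 1_{\text{both regular}}\int q\wedge q'\Big]\ge\frac1{\bar q}\int\tilde m_\delta(x,y)\tilde m_\delta(x',y)\,\mathrm dy\ge\frac{(\min\pi-4\gamma)^2}{\bar q}.$$
Jensen's inequality then bounds the meeting probability below, uniformly in $\delta$.

**Exact implementation.** A flag requires comparing a uniform $U$ with $q'(Y)/q(Y)$, or the symmetric ratio. The denominator is known, because we know the preimage of $Y$ under $F$. For the numerator, take the lift of $Y$ nearest to $F'(a_0')$, and let $\Pi$ be the projection onto the closed cube $\square'$. Iterate
$$a\mapsto\Pi a-DF'(a_0')^{-1}\big(F'(\Pi a)-Y\big).$$
This is a contraction of ratio $1/2$. Its fixed point $\tilde a$ lies in $\square'$ exactly when $Y\in F'(\square')$, and is then the preimage of $Y$.

After $i$ iterations, $\tilde a$ is known within an explicit $\mathcal O(2^{-i})$. The comparison is decided unless $\tilde a$ is within $\mathcal O(2^{-i})$ of the boundary of $\square'$, or $U$ is within $\mathcal O(2^{-i})$ of its threshold. Both events have probability $\mathcal O(2^{-i})$, since $Y$ is a Lipschitz function of $\tilde a$ and has a bounded density. Each iteration costs $\mathcal O(1/\delta)$. The last claim of the proposition now follows from Proposition 1, Theorem 1 and Lemma 2. ∎

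### A.7. Proof of Proposition 3 (simulator only)

Take a smoother of level $1/3$ and inefficiency $I$, and let $\alpha>\sqrt I/T$. Apply (7) with $G_t\equiv1$, $x=0$ and $x'=1$. Here $p=1/2$, so we may take $\hat\chi=4$. We obtain one program, using only the simulator, whose output satisfies
$$\mathbb E\hat\nu=(\delta_x-\delta_{x'})M^T,\qquad\mathbb E|\hat\nu|\le8\alpha.$$
Its expected cost and $\mathbb E|\hat\nu|^2$ are uniformly bounded.

Cut $(0,1)$ into $\ell$ equal cells. In each cell, independently and at random, give one half the colour $\sigma=1$ and the other half the colour $\sigma=-1$. Put $\sigma(x)=1$ and $\sigma(x')=-1$. For $|\rho|\le1/2$, let $M$ have density $1+\rho\sigma(y)\sigma(z)$. Then $M\sigma=\rho\sigma$, so $\mathbb E\hat\nu(\sigma)=2\rho^T$.

Average over the colouring. A simulator output that falls in a cell not seen before is uniform on that cell. Independently of its position, it has the colour of the input with probability $(1+\rho)/2$.

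By the truncation argument of Lemma 3, as $\ell\to\infty$ the run and the colours of its points converge in total variation to the following experiment. Simulator outputs are i.i.d. uniform. Colours are assigned afterwards, and are passed from input to output with probability $(1+\rho)/2$. Any point other than $x$, $x'$ and the simulator outputs receives a fair colour.

In this experiment, the law of the run does not depend on $\rho$. Let $b_i$ be the expected mass given by $\hat\nu$ to the $i$-th generation descendants of $x$, minus that given to those of $x'$. By uniform integrability,
$$2\rho^T=\sum_{i\ge0}b_i\rho^i\quad\text{for }|\rho|\le1/2,\qquad\sum_i|b_i|\le8\alpha.$$
Hence $b_T=2$ and $\alpha\ge1/4$. Letting $\alpha$ decrease to $\sqrt I/T$ gives $I\ge T^2/16$. ∎
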